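# How Fast Must Errors Accumulate in Calibrated Multi-label Queries?

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-label network answers a conjunctive query by multiplying label probabilities, so the errors of $k$ labels add up in the log-score. We determine how fast they must add up. The $T$ labels are conditionally independent. Their posteriors are bounded-norm linear functions of a fixed embedding, within a constant factor of a common base rate and bounded away from one. This covers sigmoid heads on sufficiently rare labels. With $n$ examples and about $\nu$ positives per label, we assume that $L=\log(nT)$ is at most a small power of $\nu$.

Consider methods whose relative calibration error is at most the optimal single-label estimation rate $\nu^{-1/4}$. If labels are trained separately, with any loss, the worst-case error on queries for $k$ labels is $\Omega(k\nu^{-1/4})$. We introduce a convex regularizer on label pairs that achieves $O(k^{3/4}\nu^{-1/4}+kL\nu^{-1/3})$ for all $k$ at once, with one set of $T$ outputs. The first term is optimal among all methods. The second is optimal up to logarithms among these calibrated methods that run in polynomial time, assuming the bipartite planted clique conjecture, $k=o(\sqrt T)$ and polynomially related sizes. Exponential time reduces it to $kL\nu^{-1/2}$. We obtain the corresponding rates for every polynomial bound on the effective dimension of the embedding.

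## 1. Introduction

Multi-label networks are trained to tag images, but their outputs also serve queries such as "dog and frisbee, but no beach". The usual score for a query is a product of label probabilities. Cheng and Vasconcelos [8] observed that its error tends to grow with the length of the query. They proposed a strictly proper asymmetric (SPA) loss. Because properness is only an asymptotic guarantee, they also added a label pair regularizer (LPR), which improved calibration in their experiments.

This leaves two questions. How fast must the error grow when data are finite? And can coupling the labels provably help, when they are assumed independent? If the labels are independent and their parameters unrelated, the likelihood factorizes, and joint training cannot improve the minimax rate of any single label.

We show that it does improve the rate for queries. To stay calibrated, a separately trained label must shrink any pattern that is weak relative to its own noise. Many labels can carry the same weak pattern. A query that combines them averages out their noise, but adds up their shrinkage. The missing pattern remains visible as a correlation between residuals, and a regularizer on pairs can restore it.

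Our results, for the fixed-embedding model of Section 3.1, are as follows.

- **Label-wise training.** At the optimal single-label rate, errors accumulate linearly for every loss and every label-wise post-hoc correction (Theorem 1).
- **Label pairs.** A semidefinite *Residual Pair Regularizer* (RPR) keeps optimal single-label accuracy. For queries up to a length polynomial in $\nu$, it is as accurate in the minimax sense as a model trained for that query alone (Theorems 2 and 3).
- **Beyond pairs.** For longer queries, exponential time does better (Theorem 3). Under the bipartite planted clique conjecture, and with many labels, efficient calibrated methods can improve on RPR only by logarithmic factors (Theorem 4).

| Training | Achievable | Lower bound |
|---|---|---|
| Label-wise | $k\nu^{-1/4}$ | $k\nu^{-1/4}$ |
| Polynomial time (RPR) | $k^{3/4}\nu^{-1/4}+kL\nu^{-1/3}$ | $k^{3/4}\nu^{-1/4}+k\nu^{-1/3}/\log^3\nu$ |
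| Unrestricted | $k^{3/4}\nu^{-1/4}+kL\nu^{-1/2}$ | $k^{3/4}\nu^{-1/4}+k\nu^{-1/2}$ |

Table 1. Worst-case log-score error for $k\le T/2$ desired labels and an arbitrary embedding, among $O(\nu^{-1/4})$-calibrated learners. Constants are omitted. The $\nu^{-1/3}$ lower bound needs the conjecture and the conditions of Theorem 4.

## 2. Related Works

**Multi-label Calibration.** The focal and asymmetric losses [14, 16] address label imbalance. It is shown in [8] that they are not strictly proper, and no finite-sample rates are given there. Joint training is usually motivated by dependence among labels [10]. Our model has no such dependence given the input.

**Joint Shrinkage.** The closest result we know is that of Matsuda [15], which builds on Efron and Morris [12]. In a Gaussian sequence model with a fixed number of responses, one estimator is adaptive for all linear combinations of the responses. The remainder in its oracle inequality grows linearly with the number of responses. Our bounds depend logarithmically on $T$ and concern products of Bernoulli probabilities. In this regime a computational barrier appears. Blanchard et al. [3] use pairwise tests to pool similar high-dimensional means, with the aim of estimating each mean better.

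**Bias under Aggregation.** Estimators that will be averaged should be under-regularized [21], and rate-optimal estimators need not be optimal when plugged into functionals [2]. We require one predictor to serve every subset of labels, including singletons. The proof of Theorem 1 uses a change-of-measure bound on bias, as in [11].

**Sparse PCA and Planted Clique.** RPR constrains residuals, in the manner of the Dantzig selector [6]. Its matrix inequality is the dual form of the sparse PCA relaxation [1, 9]. Our reduction uses the rejection kernels and Gaussian cloning of [5], and a conjecture from [4].

## 3. Training for Conjunctive Queries

### 3.1. Preliminaries

**Notations.** Inputs have law $\mu$, and $\|\cdot\|_1,\|\cdot\|_2$ are the norms of $L^1(\mu),L^2(\mu)$. Hilbert and Euclidean norms are written $|\cdot|$. Fix $B\ge2$ and $p\in(0,1]$. Constants, including those in $\lesssim$, depend only on $B$ and $p$.

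The training set has $n$ i.i.d. examples with labels $y^{(1)},\dots,y^{(T)}\in\{0,1\}$. Let $\eta^{(t)}(x)=P(y^{(t)}=1\mid x)$. As in [8], we assume independence.

**Assumption 1.** *The labels are mutually independent given $x$.*

Let $\phi$ map inputs to the unit ball of a separable Hilbert space, and let $\Sigma=\mathbb E\,\phi\otimes\phi$. Let $\pi\in(0,1/4]$ be a base rate.

**Assumption 2.** *For every $t$, $\eta^{(t)}=\pi f_t$ with $f_t=\langle w_t^*,\phi\rangle$, where $|w_t^*|\le B$, $f_t\ge1/B$ and $\pi f_t\le1-1/B$. Moreover, $\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}\le B\lambda^{-p}$ for $0<\lambda\le1$.*

The trace condition is the usual bound on effective dimension [7]. It holds for every embedding when $p=1$. No relation among the $w_t^*$ is assumed. Sigmoid heads are covered through the kernel of [18].

**Proposition 1.** *Suppose that $\eta^{(t)}=\sigma(\log\pi+\langle w_t,\phi\rangle)$, where $\sigma$ is the sigmoid, $|w_t|\le R$ and $\pi\le e^{-2R}/4$. Then Assumption 2 holds with $p=1$ and $B=4e^{2R}$ for the embedding with kernel $1/(2-\langle\phi(x),\phi(x')\rangle)$.*

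An *instance* is any $(\mu,\phi,w_1^*,\dots,w_T^*)$ that satisfies both assumptions. A *learner* knows $\phi,\pi,B,p$ and outputs $\hat\eta^{(t)}=\pi\hat f_t$, where $\hat f_t$ takes values in
$$I=\{z\in[1/(2B),2B]:\ \pi z\le1-1/(2B)\}.$$

Set $\nu=n\pi$ and $L=\log(nT)$. Throughout, $\nu$ exceeds a sufficiently large constant and $L\le\nu^{p/12}$. The rates that appear are
$$\rho_k=(\nu k)^{-1/(2+2p)},\qquad \tau=\nu^{-1/(2+p)}.$$
For Sobolev kernels, $\rho_1$ is the classical estimation rate and $\tau$ is the classical testing rate [13, 19].

**Calibration.** The relative calibration error of label $t$ is
$$\mathrm{CE}_t=\big\|\mathbb E[f_t\mid\hat f_t]-\hat f_t\big\|_2\le\|\hat f_t-f_t\|_2 .$$

**Definition 1.** *A learner is $\delta$-calibrated if $\mathbb E\,\mathrm{CE}_t^2\le\delta^2$ for every label and instance. It is rate-optimal if $\mathbb E\max_t\|\hat f_t-f_t\|_2^2\lesssim\rho_1^2$ on every instance.*

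A rate-optimal learner is $O(\rho_1)$-calibrated. Our upper bounds give the stronger property, and our lower bounds assume at most the weaker one.

**Queries.** For disjoint sets $\mathcal P$ and $\mathcal N$ of desired and undesired labels, the query posterior is
$$s(x)=\prod_{t\in\mathcal P}\eta^{(t)}(x)\prod_{t\in\mathcal N}\big(1-\eta^{(t)}(x)\big).$$
The score $\hat s$ is the same product of estimates. Put $g_+(z)=\log z$ and $g_-(z)=-\pi^{-1}\log(1-\pi z)$. On $I$, both satisfy $1/(2B)\le g'\le2B$ and $|g''|\le4B^2$. Define
$$e_k^\pm=\max_{|S|=k}\Big\|\frac1k\sum_{t\in S}\big(g_\pm(\hat f_t)-g_\pm(f_t)\big)\Big\|_1,\qquad \mathcal R_k^\pm=\sup_{\text{instances}}\mathbb E\,e_k^\pm .$$
Every query satisfies
$$\|\log\hat s-\log s\|_1\le|\mathcal P|\,e^+_{|\mathcal P|}+\pi|\mathcal N|\,e^-_{|\mathcal N|}.\tag{1}$$
Equality holds for the worst query of a given length whose labels all have the same sign. Thus $\mathcal R_k^\pm$ is the error per label of a $k$-label query. Each statement below holds for either sign.

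### 3.2. Label-wise Training

A learner is *label-wise* if $\hat f_t$ depends only on the inputs, the annotations of label $t$, and independent shared randomness. This includes training on a frozen embedding with cross-entropy, focal, asymmetric or SPA losses. Any per-label regularization, tuning or recalibration is allowed.

**Theorem 1.** *Let $\delta\ge\rho_1$. For every $k\le T$, every $\delta$-calibrated label-wise learner has*
$$\mathcal R_k^\pm\gtrsim\rho_1(\rho_1/\delta)^{1/p}.$$
*There is a rate-optimal label-wise learner with $\mathcal R_k^\pm\lesssim\rho_1$ for all $k$.*

At $\delta\asymp\rho_1$, the error per label does not decrease with $k$, so the total error is linear in $k$. To reach $\rho_k$ for large $k$, a label-wise learner must accept a calibration error of order at least $k^{p/(2+2p)}\rho_1$.

### 3.3. Residual Pair Regularizer

For the upper bounds we use two independent samples of size $n$, which changes only constants. Given a sample, write $\langle u,v\rangle_n=u^\top v/n$, with norm $\|\cdot\|_n$, and let $K_{ii'}=\langle\phi(x_i),\phi(x_{i'})\rangle/n$. Let $\Lambda$ be the set of powers of $1/2$ in $[1/\nu,1]$. For $\lambda\in\Lambda$, define
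$$H_\lambda=K(K+\lambda)^{-1},\qquad D_\lambda=1+\operatorname{tr}H_\lambda,\qquad \alpha_\lambda=\frac{D_\lambda}{\nu},\qquad \beta_\lambda=\frac{L^2\sqrt{D_\lambda}}{\nu}.$$
For $W=(w_1,\dots,w_T)$, the residual of label $t$ is the vector
$$r_t(W)=\big(y_i^{(t)}/\pi-\langle w_t,\phi(x_i)\rangle\big)_{i\le n}.$$
Let $\mathcal B=\{W:\max_t|w_t|\le B\}$.

**Pilot.** On the first sample, minimize $\|H_\lambda r_t\|_n$ over $|w_t|\le B$ for each $t$, using the $\lambda\in\Lambda$ in $[\rho_1^2,2\rho_1^2)$. Clip the fitted function to $I$ and call it $\tilde f_t$. This defines three families of weight functions:
$$h_t^0=1,\qquad h_t^+=g_+'(\tilde f_t),\qquad h_t^-=g_-'(\tilde f_t).$$

**Regularizer.** On the second sample, for each $\lambda\in\Lambda$ and each family $h$, put
$$u_t(W)=h_t\odot H_\lambda r_t(W),\qquad G_{tt'}(W)=\langle u_t(W),u_{t'}(W)\rangle_n,$$
where $\odot$ is the entrywise product on the sample. The vector $H_\lambda r_t$ is the correction that ridge regression would still apply to label $t$. If only noise remains, the corrections of different labels are nearly orthogonal.

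We define $\Omega(W)$ as the least $\omega\ge0$ such that, for each $\lambda$ and $h$, some symmetric matrix $E$ satisfies
$$G(W)\preceq\omega\alpha_\lambda\,\mathrm{Id}+E,\qquad \max_{t,t'}|E_{tt'}|\le\omega\beta_\lambda.\tag{2}$$
The RPR learner selects any $\hat W\in\mathcal B$ with $\Omega(\hat W)\le1+\min_{\mathcal B}\Omega$. It outputs $\langle\hat w_t,\phi\rangle$ clipped to $I$. Any training loss may be used to choose among these $\hat W$.

The vectors $u_t$ are affine in $W$, so a Schur complement turns (2) into a linear matrix inequality. The $w_t$ can be restricted to the span of the sample embeddings. Hence $\hat W$ is found by a semidefinite program of size polynomial in $n$ and $T$.

**Theorem 2.** *The RPR learner is rate-optimal and satisfies, for all $k\le T$,*
$$\mathcal R_k^\pm\lesssim\rho_k+L\tau .$$

The first term has no logarithmic factor. It dominates when $k\le\nu^{p/(2+p)}/L^{2+2p}$.

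### 3.4. Limits of Joint Training

**Theorem 3.** *Every learner has $\mathcal R_k^\pm\gtrsim\rho_k$ for $k\le T$, and this bound holds even for a single query known in advance. Every learner has $\mathcal R_k^\pm\gtrsim\nu^{-1/2}$ for $k\le T/2$. There is a rate-optimal learner, with running time exponential in $T$, such that $\mathcal R_k^\pm\lesssim\rho_k+L\nu^{-1/2}$ for all $k$.*

The gap between $\tau$ and $\nu^{-1/2}$ is computational. The problem $\mathrm{BPC}(T,m,k,\kappa)$ asks one to distinguish a uniformly random $T\times m$ binary matrix from one in which a random $k\times\kappa$ submatrix has been set to one.

**Conjecture 1** (Bipartite planted clique [4, Conjecture 2.3]). *If $T$ and $m$ are polynomially related, $k=o(\sqrt T)$ and $\kappa=o(\sqrt m)$, no randomized polynomial-time test solves $\mathrm{BPC}(T,m,k,\kappa)$ with error tending to zero.*

As usual in such reductions, real arithmetic and Gaussian sampling have unit cost. Polynomial time covers both training and evaluation of the predictor.

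**Theorem 4.** *Assume Conjecture 1. Let $\nu\to\infty$ along a sequence in which $n,T,\nu$ are polynomially related and $k=o(\sqrt T)$. Let $\delta\le\rho_1\nu^{p^2/13}$. No $\delta$-calibrated polynomial-time learner has $\mathcal R_k^\pm\le\tau/\log^3\nu$ along this sequence.*

This covers every efficient way of coupling the labels, including regularizers on triples or larger groups. The calibration requirement is polynomially weaker than what RPR achieves.

For $p=1$, the instances behind all our lower bounds are also sigmoid heads with $R=5$. All proofs are in the Appendix.

## 4. Consequences for Multi-label Retrieval

We take $p=1$, so the embedding is arbitrary.

**Desired Labels.** Suppose that every query for $k$ labels must have log-score error at most $\varepsilon\le1$. An $O(\rho_1)$-calibrated label-wise learner needs $\nu\gtrsim k^4/\varepsilon^4$. For RPR, $\nu$ of order $k^3/\varepsilon^4+(kL/\varepsilon)^3$ suffices. Every learner needs $\nu\gtrsim k^3/\varepsilon^4$. Pairs therefore save a factor $k$ in data, and are optimal for this task, up to a factor $L^3$.

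**Undesired Labels.** Under imbalance, long queries arise naturally, as in "no animal of any kind". If $|\mathcal N|\asymp1/\pi$ and $\mathcal P=\emptyset$, both $s$ and $\hat s$ are bounded below by a constant. The log-score error is then comparable to the ordinary error in probability.

Take $n\ge\nu^2$ and $1/\pi=o(\sqrt T)$, with polynomially related sizes. Up to logarithms, the best errors of $O(\rho_1)$-calibrated learners are $\nu^{-1/4}$ for label-wise training, $\nu^{-1/3}$ in polynomial time (under Conjecture 1), and $\nu^{-1/2}$ without restriction.

**Ranking.** For independent $x,x'\sim\mu$,
$$\mathbb E\Big[\big(\log s(x)-\log s(x')\big)_+\mathbb 1_{\hat s(x)\le\hat s(x')}\Big]\le2\|\log\hat s-\log s\|_1 .$$
Indeed, on the indicated event the gap is at most the sum of the two errors. Our upper bounds therefore also control misranking. Our lower bounds concern the scores themselves.

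## 5. Conclusion

Under conditional independence, label pairs improve the minimax rate for conjunctive queries. Under the conditions of Theorem 4, they give all the improvement available to efficient calibrated learners, up to logarithms.

The results are worst-case statements about a fixed embedding and one set of $T$ probabilities that serves all queries. The lower bounds of Theorems 1 and 4 do not cover a separate model for each query length. We have not analyzed the particular LPR of [8]. Learned embeddings and a scalable implementation of (2) remain open.

## Appendix

### A. Upper Bounds

Let $\hat\Sigma$ be the empirical version of $\Sigma$. We use two published inequalities.

**Fact 1** (Talagrand's inequality [20]). Let $Z_i$ be independent centred Euclidean vectors with $|Z_i|\le M$. Put $V=\sum_i\mathbb E|Z_i|^2$ and $V_0=\sup_{|z|=1}\sum_i\mathbb E\langle z,Z_i\rangle^2$. For $\zeta\ge1$, with probability at least $1-e^{-\zeta}$,
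$$\Big|\sum_iZ_i\Big|\lesssim\sqrt V+\sqrt{V_0\zeta}+M\zeta .$$

**Fact 2** ([17, Lemma 3.6]). If $18\log(n)/n\le\lambda\le\|\Sigma\|$, then $\Sigma+\lambda\preceq2(\hat\Sigma+\lambda)$ with probability at least $1-1/n$.

Fact 2 applies to $\lambda=\rho_1^2$, because $\|\Sigma\|\ge B^{-4}$, $L\le\nu^{p/12}$ and $\nu$ is large.

For $\lambda\in\Lambda$ we have $0\preceq H_\lambda\preceq\mathrm{Id}$ and $H_\lambda\preceq K/\lambda$. If $\mathbf e_i$ is a coordinate vector, it follows that
$$|H_\lambda\mathbf e_i|^2\le(H_\lambda)_{ii}\le\frac1{n\lambda}\le\pi .\tag{3}$$
The map $A\mapsto\operatorname{tr}A(A+\lambda)^{-1}$ is concave, so Jensen's inequality gives
$$\mathbb E D_\lambda\lesssim\lambda^{-p}.\tag{4}$$

Write $\xi_t=r_t(W^*)$. Given the inputs, the entries $\xi_{ti}$ are independent over both $t$ and $i$. They are centred, with $|\xi_{ti}|\le1/\pi$ and variance at most $B/\pi$.

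**Lemma 1.** *Fix the inputs and weights $h_t\in[0,2B]^n$, and let $u_t^*=h_t\odot H_\lambda\xi_t$. With probability at least $1-1/n$, for all $\lambda\in\Lambda$, all nonempty $S$ and all $t\ne t'$,*
$$\Big\|\frac1{|S|}\sum_{t\in S}u_t^*\Big\|_n^2\lesssim\frac{\alpha_\lambda}{|S|}+\frac{L^2}{\nu},\qquad|\langle u_t^*,u_{t'}^*\rangle_n|\lesssim\beta_\lambda .\tag{5}$$

*Proof.* Let $|S|=k$. Apply Fact 1 to the vectors $\xi_{ti}\,h_t\odot H_\lambda\mathbf e_i$, for $t\in S$ and $i\le n$. Here $V\lesssim kD_\lambda/\pi$ and $V_0\lesssim k/\pi$, and (3) gives $M\lesssim\pi^{-1/2}$. With $\zeta=4kL$,
$$\Big|\sum_{t\in S}u_t^*\Big|\lesssim\sqrt{kD_\lambda/\pi}+kL/\sqrt\pi .$$
Dividing by $k\sqrt n$ gives the first bound. The total failure probability is at most $\sum_{k\ge1}nT^k(nT)^{-4k}\le2n^{-3}$.

For the second bound, condition on $\xi_{t'}$ and put $z=h_t\odot u_{t'}^*$. Then
$$n\langle u_t^*,u_{t'}^*\rangle_n=\sum_i\xi_{ti}(H_\lambda z)_i .$$
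This sum has $V=V_0\lesssim|z|^2/\pi$. By (3) and Cauchy–Schwarz, $M\le|z|/\sqrt\pi$. Fact 1 with $\zeta=4L$ gives
$$|\langle u_t^*,u_{t'}^*\rangle_n|\lesssim L\|u_{t'}^*\|_n/\sqrt\nu,$$
with total failure probability at most $nT^2(nT)^{-4}$. The first bound with $k=1$ gives $\|u_{t'}^*\|_n\lesssim L\sqrt{D_\lambda/\nu}$. ∎

All errors below are bounded by constants. Failure events therefore contribute $O(1/n)$ to expectations, which is smaller than every rate claimed.

**Lemma 2.** *Let $W\in\mathcal B$, $z_t=\langle w_t-w_t^*,\phi\rangle$ and $|S|=k$. For all $\lambda\in\Lambda$ and weights in $[0,2B]$,*
$$\Big\|\frac1k\sum_{t\in S}h_tz_t\Big\|_n\le\Big\|\frac1k\sum_{t\in S}u_t(W)\Big\|_n+\Big\|\frac1k\sum_{t\in S}u_t^*\Big\|_n+2B^2\sqrt\lambda .$$

*Proof.* On the sample, $z_t=\xi_t-r_t(W)$. Hence
$$h_t\odot z_t=u_t^*-u_t(W)+h_t\odot(\mathrm{Id}-H_\lambda)z_t .$$
With $\Delta=w_t-w_t^*$,
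$$\|(\mathrm{Id}-H_\lambda)z_t\|_n^2=\big\langle\Delta,\lambda^2\hat\Sigma(\hat\Sigma+\lambda)^{-2}\Delta\big\rangle\le\lambda|\Delta|^2/4\le B^2\lambda .$$
The triangle inequality completes the proof. ∎

**The pilot, and the upper bound in Theorem 1.** The pilot minimizes $\|H_\lambda r_t\|_n$ over a set containing $w_t^*$. Lemmas 1 and 2, with $k=1$ and $h=1$, give
$$\max_t\|z_t\|_n^2\lesssim\lambda+(D_\lambda+L^2)/\nu .$$
By (4) and $\lambda\asymp\rho_1^2$, the expectation of the right side is $O(\rho_1^2)$. On the event of Fact 2,
$$\|z_t\|_2^2\le2\|z_t\|_n^2+4B^2\rho_1^2 .\tag{6}$$
Clipping cannot increase the error, so the pilot is rate-optimal. It is label-wise, and its errors satisfy $e_k^\pm\le2B\max_t\|\tilde f_t-f_t\|_2$. ∎

**Proof of Theorem 2.** Condition on the first sample, which fixes the weight functions, and apply Lemma 1 to the three families.

*Step 1: empirical error.* By (5), the diagonal entries of $G(W^*)$ are at most $C(\alpha_\lambda+\beta_\lambda)$. The other entries have modulus at most $C\beta_\lambda$. Subtract $\min\{G_{tt},C\alpha_\lambda\}$ from each diagonal entry to obtain a matrix $E$ that satisfies (2) with $\omega=C$. Thus $\Omega(W^*)\le C$ and $\Omega(\hat W)\le C+1$.

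Evaluate (2) on the vector $\mathbb 1_S/k$. For $W=\hat W$ and $W=W^*$, this gives
$$\Big\|\frac1k\sum_{t\in S}u_t(W)\Big\|_n^2\lesssim\frac{\alpha_\lambda}k+\beta_\lambda .$$
Now let $z_t=\langle\hat w_t-w_t^*,\phi\rangle$. Lemma 2 yields
$$\max_{|S|=k}\Big\|\frac1k\sum_{t\in S}h_tz_t\Big\|_n^2\lesssim\lambda+\frac{D_\lambda}{\nu k}+\frac{L^2\sqrt{D_\lambda}}\nu .\tag{7}$$
Choose $\lambda\in\Lambda$ within a factor two above $\max\{\rho_k^2,\tau^2\}$. We have $\rho_k^{-2p}/(\nu k)=\rho_k^2$ and $\tau^{-p}/\nu=\tau^2$. By (4), the left side of (7) has expectation $O(\rho_k^2+L^2\tau^2)$.

*Step 2: single labels.* Since $\tau^2/\rho_1^2\le\nu^{-p/6}$, we have $L^2\tau^2\le\rho_1^2$. Step 1 with $k=1$ and $h=h^0$, followed by (6), gives
$$\mathbb E\max_t\|z_t\|_2^2\lesssim\rho_1^2.$$
So RPR is rate-optimal.

*Step 3: population error.* Let $\mathcal F$ be the convex hull of the functions $h_t\langle\Delta,\phi\rangle$, for $t\le T$ and $|\Delta|\le2B$. It contains every average in (7). With independent random signs $\epsilon_i$, symmetrization and contraction give
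$$\mathbb E\sup_{F\in\mathcal F}\Big(\|F\|_1-\frac1n\sum_i|F(x_i)|\Big)\le4B\,\mathbb E\max_t\Big|\frac1n\sum_i\epsilon_ih_t(x_i)\phi(x_i)\Big|\lesssim\sqrt{L/n}.$$
For the last inequality, each norm has mean at most $2B/\sqrt n$, and sub-Gaussian deviations of the same order by bounded differences. The empirical mean of $|F|$ is at most $\|F\|_n$. Therefore
$$\mathbb E\max_{|S|=k}\Big\|\frac1k\sum_{t\in S}h_t^\pm z_t\Big\|_1\lesssim\rho_k+L\tau+\sqrt{L/n}.$$

*Step 4: logarithms.* Clipping changes $f_t+z_t$ only where $|z_t|\ge1/(2B)$, and then by at most $|z_t|$. Hence $|\hat f_t-f_t-z_t|\le2Bz_t^2$. Taylor's theorem gives, pointwise,
$$\big|g_\pm(\hat f_t)-g_\pm(f_t)-h_t^\pm z_t\big|\lesssim z_t^2+(\tilde f_t-f_t)^2 .$$
By Step 2 and the pilot bound, these remainders contribute $O(\rho_1^2)$ to $\mathbb E e_k^\pm$. Finally, $\rho_1^2\le\nu^{-1/2}\le\tau$ and $\sqrt{L/n}\le L\tau$. ∎

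**The upper bound in Theorem 3.** Replace $\Omega$ by the convex function
$$\Omega_{\rm all}(W)=\max_{\lambda,h,S\ne\emptyset}\frac{\big\||S|^{-1}\sum_{t\in S}u_t(W)\big\|_n^2}{\alpha_\lambda/|S|+L^2/\nu}.$$
Lemma 1 gives $\Omega_{\rm all}(W^*)\lesssim1$. So (7) holds with its last term replaced by $L^2/\nu$. Choose $\lambda$ within a factor two above $\max\{\rho_k^2,1/\nu\}$. Steps 2–4 apply as before, and their extra terms are $O(L\nu^{-1/2})$. ∎

### B. Statistical Lower Bounds

Let $\mu$ be uniform on $\{1,\dots,m\}$, and put
$$\phi_m(j)=2^{-1/2}\big(1,\ m^{(1-1/p)/2}\mathbf e_j\big).$$

**Lemma 3.** *With this embedding, Assumption 2 holds whenever each $f_t=1+\psi_t$ has $\|\psi_t\|_\infty\le1/2$ and $\|\psi_t\|_2\le m^{-1/(2p)}$.*

*Proof.* Apart from one eigenvalue, the nonzero eigenvalues of $\Sigma$ equal $m^{-1/p}/2$. Hence
$$\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}\le1+m\min\{1,m^{-1/p}/\lambda\}\le1+\lambda^{-p}\le2\lambda^{-p}.$$
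The function $1+\psi$ has weight vector $\sqrt2\,(1,m^{(1/p-1)/2}\psi)$. Its squared norm is $2(1+m^{1/p}\|\psi\|_2^2)\le4$. The range conditions follow from $B\ge2$ and $\pi\le1/4$. ∎

Fix either $g=g_+$ or $g=g_-$. We use three elementary facts, for $0<a\le1/2$.

- We have $g(1+a)-g(1-a)\ge a$.
- The $\chi^2$ and KL divergences between Bernoulli laws with means $\pi(1\pm a)$ are at most $16\pi a^2$, in either order.
- If $f_t=1+\psi_t$, then contraction of conditional expectation gives
$$\|\hat f_t-1\|_2\le\mathrm{CE}_t+\|\psi_t\|_2 .\tag{8}$$

Put $a=m^{-1/(2p)}/2$. For $v\in\{\pm1\}^m$, let $f_t(j)=1+av_j$ for $t\le k$, and $f_t=1$ for the other labels. Write $v^j$ for $v$ with coordinate $j$ flipped, and let
$$\bar g(j)=\frac1k\sum_{t\le k}g(\hat f_t(j)).$$

**The lower bound in Theorem 1.** Take $m=\lceil2048B^2\nu\delta^2\rceil$. Since $m\ge\nu\rho_1^2$, we have $a\le\rho_1\le\delta$.

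The data seen by the rule for label $t$ have, between $v^j$ and $v$, a $\chi^2$ divergence of at most
$$(1+16\pi a^2/m)^n-1\le32\nu a^2/m .$$
This does not depend on $k$, because the rule sees only one label. By Cauchy–Schwarz,
$$\big|\mathbb E_vg(\hat f_t(j))-\mathbb E_{v^j}g(\hat f_t(j))\big|\le\sqrt{32\nu a^2/m}\cdot2B\,\big(\mathbb E_v(\hat f_t(j)-1)^2\big)^{1/2}.$$
Average over $j$ and $t\le k$, and use (8):
$$\frac1m\sum_j\big|\mathbb E_v\bar g(j)-\mathbb E_{v^j}\bar g(j)\big|\le2B\sqrt{32\nu a^2/m}\,(\delta+a)\le a/2 .$$

Flipping $v_j$ moves the target $g(1+av_j)$ by at least $a$. Therefore the average over $v$ and $j$ of $|\mathbb E_v\bar g(j)-g(1+av_j)|$ is at least $a/4$. By Jensen's inequality,
$$\mathcal R_k^\pm\ge a/4\gtrsim(\nu\delta^2)^{-1/(2p)}=\rho_1(\rho_1/\delta)^{1/p}.\qquad∎$$

**The lower bounds in Theorem 3.** Take $m=\lceil(8\nu k)^{p/(1+p)}\rceil$. The full training sets under $v$ and $v^j$ have KL divergence at most $16\nu ka^2/m\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence
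$$\mathbb E_v|\bar g(j)-g(1+av_j)|+\mathbb E_{v^j}|\bar g(j)-g(1-av_j)|\ge a/2 .$$
Averaging over $v$ and $j$ gives error at least $a/4\gtrsim\rho_k$ for the fixed set $S=\{1,\dots,k\}$.

For the second bound, take $m=1$ and $a=(32\nu)^{-1/2}$. Let $f_t=1+av_t$ for $t\le2k$, with independent random signs $v_t$, and let $f_t=1$ otherwise. Flipping one sign changes the law of the data by KL divergence at most $1/2$. So the numbers $d_t=g(\hat f_t)-g(f_t)$ satisfy $\mathbb E|d_t|\ge a/4$.

Let $A$ and $A'$ be the sums of the $k$ largest and the $k$ smallest of these $2k$ numbers. After negating them if necessary, we may assume that the $k$ largest are nonnegative. The positive parts of the others sum to at most $A$. Thus
$$\sum_{t\le2k}|d_t|\le3A+|A'|\le4k\,e_k^\pm .$$
It follows that $\mathcal R_k^\pm\ge a/8$. ∎

### C. Proof of Theorem 4

We may take $\delta=\rho_1\nu^{p^2/13}$. Suppose that the learner exists for one of the signs, and let $g$ be the corresponding function. Set
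$$m=\lceil\tau^{-2p}\rceil,\qquad\kappa=\lfloor\sqrt m/\log\nu\rfloor,\qquad\gamma=1/\log\nu,\qquad J=\lceil4\nu/m\rceil .$$
Then $\sqrt m\asymp\nu\tau^2$, $\nu/m\gtrsim\nu^{1/3}$ and $Jm\asymp\nu$. We construct a test for $\mathrm{BPC}(T,m,k,\kappa)$. Let $S$ be the set of planted rows, with $S=\emptyset$ under the null.

**Step 1: a Gaussian matrix.** Let $\varphi_c$ be the density of $N(c,1)$. Replace each one in the input by a sample from $\varphi_\gamma$. Replace each zero by a sample from the density proportional to $(2\varphi_0-\varphi_\gamma)_+$.

A fair bit then becomes $N(0,1)$, up to total variation
$$\int(\varphi_\gamma-2\varphi_0)_+\le e^{-c\log^2\nu}.$$
The total over all $Tm$ entries is $o(1)$, so we may treat this transformation as exact.

Apply one Haar-random rotation to all rows. Conditionally on $(S,\theta)$, the rows are now independent, with $X_t\sim N(\theta_t,\mathrm{Id})$. Here $\theta_t=\theta\,\mathbb 1_{t\in S}$, and $\theta$ is uniform on the sphere of radius $\gamma\sqrt\kappa$.

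**Step 2: cloning.** For each row, draw standard Gaussian vectors $Z_1,\dots,Z_{2J}$, with average $\bar Z$. The vectors
$$X_t/\sqrt{2J}+Z_\ell-\bar Z,\qquad \ell\le 2J,$$
are independent with law $N(\theta_t/\sqrt{2J},\mathrm{Id})$, as their covariances show. Keep the first $J$ for training. Sum the others and divide by $\sqrt J$, which gives a held-out vector $X_t'\sim N(\theta_t/\sqrt2,\mathrm{Id})$.

**Step 3: a training set.** Draw $x_1,\dots,x_n$ uniformly from $\{1,\dots,m\}$. Mark each pair $(t,i)$ as active, independently with probability $2\pi$. Inactive pairs receive label zero. An active pair with $x_i=j$ receives label one exactly when the next unused training clone of entry $(t,j)$ is positive.

Each entry is requested $\mathrm{Bin}(n,2\pi/m)$ times. By Chernoff's bound, some entry runs out of clones with probability at most $Tm\,e^{-2\nu/(3m)}=o(1)$. We may therefore analyze the process with an unlimited supply of independent clones. It produces i.i.d. examples that are independent of the $X_t'$ given $(S,\theta)$. They satisfy Assumption 1, with
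$$f_t(j)=2\Phi\big(\theta_{t,j}/\sqrt{2J}\big),$$
where $\Phi$ is the standard normal distribution function.

Put $\bar\theta=\sqrt m\,\theta/|\theta|$, so that $\|\bar\theta\|_2=1$, and put
$$a=\frac{|\theta|}{\sqrt{Jm}}\asymp\frac{\tau}{\log^{3/2}\nu}.$$
For $t\notin S$ we have $f_t=1$. For $t\in S$ we have $f_t=1+\psi$, where $\psi=2\Phi(a\bar\theta/\sqrt2)-1$.

With probability $1-o(1)$, $\|\bar\theta\|_\infty\le3\sqrt{\log m}$. Condition on $(S,\theta)$ in this event. Then $a\|\bar\theta\|_\infty\to0$. So $\psi(j)$ has the sign of $\bar\theta_j$, and
$$c\,a|\bar\theta_j|\le|\psi(j)|\le a|\bar\theta_j| .$$
Since $a=o(m^{-1/(2p)})$, Lemma 3 shows that this is a valid instance.

**Step 4: the test.** Run the learner with embedding $\phi_m$. Define the vectors $F_t=g(\hat f_t)-g(1)\in\mathbb R^m$ and the statistics
$$Q_t=F_t^\top X_t'/|F_t|,$$
with $Q_t=0$ if $F_t=0$. Declare a planted submatrix if $\max_tQ_t>\log\nu$.

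Under the null, each $Q_t$ is conditionally standard normal or zero. The error probability is at most $Te^{-\log^2\nu/2}+o(1)=o(1)$.

Under the alternative, Markov's inequality and (8) give, with probability $1-o(1)$,
$$e_k^\pm\le\frac{\tau}{\log^{5/2}\nu},\qquad\frac1k\sum_{t\in S}\|F_t\|_2\lesssim\delta\log\nu .$$
With inner products in $L^2(\mu)$, the first bound implies
$$\frac1k\sum_{t\in S}\langle F_t,\bar\theta\rangle\ge\langle g(1+\psi)-g(1),\bar\theta\rangle-e_k^\pm\|\bar\theta\|_\infty\ge c'a-\frac{3\tau}{\log^2\nu}\gtrsim a .$$
Hence some $t\in S$ has $F_t\ne0$ and
$$\frac{\langle F_t,\bar\theta\rangle}{\|F_t\|_2}\gtrsim\frac a{\delta\log\nu}.$$
The left side is the cosine of the angle between $F_t$ and $\theta$.

This $t$ can be chosen without looking at the held-out vectors. Since $|\theta|\asymp a\sqrt\nu$, the statistic $Q_t$ is conditionally normal with variance one and mean at least a constant times
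$$\frac{a^2\sqrt\nu}{\delta\log\nu}\asymp\frac{\tau^2\sqrt\nu}{\delta\log^4\nu}.$$
Direct calculation gives
$$\tau^2\sqrt\nu/\rho_1=\nu^{p^2/(2(1+p)(2+p))}\ge\nu^{p^2/12}.$$
So the mean is at least a constant times $\nu^{p^2/156}/\log^4\nu$, which is much larger than $\log\nu$. The test succeeds with probability $1-o(1)$ and runs in polynomial time. This contradicts Conjecture 1. ∎

### D. Sigmoid Heads

**Proof of Proposition 1.** We have $f_t=F(\langle w_t,\phi\rangle)$, where $F(z)=e^z/(1+\pi e^z)$. On the complex disc $|z|\le2R$, this function is analytic with modulus at most $2e^{2R}$. Its Taylor coefficients therefore satisfy $|c_j|\le2e^{2R}(2R)^{-j}$. Put
$$\phi'=\bigoplus_{j\ge0}2^{-(j+1)/2}\phi^{\otimes j},\qquad w_t'=\bigoplus_{j\ge0}2^{(j+1)/2}c_j\,w_t^{\otimes j}.$$
Then $|\phi'|\le1$, the kernel of $\phi'$ is the stated one, and $f_t=\langle w_t',\phi'\rangle$. Moreover,
$$|w_t'|^2\le8e^{4R}\sum_{j\ge0}2^{-j}=16e^{4R}.$$
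Finally, $f_t\ge e^{-R}/2$ and $\pi f_t\le1/4$, and the trace condition is automatic for $p=1$. ∎

**The lower-bound instances.** Let $p=1$, and let $f=1+\psi$ be as in Lemma 3. The logit of $\pi f$, minus $\log\pi$, equals
$$\log\frac f{1-\pi f}=c_0+\chi,$$
where $c_0=-\log(1-\pi)\in[0,1]$ and $|\chi|\le3|\psi|$ pointwise. This is a linear function of $\phi_m$, with squared weight norm $2(c_0^2+m\|\chi\|_2^2)\le20$. So these instances are sigmoid heads with $R=5$. ∎
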